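# Aligning Graphical and Functional Causal Abstractions without Bijectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal abstraction can be given graphically, by clustering the variables of a causal graph, or functionally, by maps between ranges of values. Schooltink and Zennaro (2025) showed that an interventionally consistent $\alpha$-abstraction has the structure of the Partial Cluster DAG (PCDAG), provided that its range maps are bijective. We determine exactly when this assumption can be dropped, for finite abstract ranges. Merging values can force edges that the PCDAG lacks, even when both models are faithful. We give a graphical condition, decidable in polynomial time, that is necessary and sufficient for the PCDAG to support every consistent abstraction that merges values in a given set of clusters. When the condition fails, a completed PCDAG supports all of them. We also characterize the range maps for which a consistent abstract model exists.

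## 1. Introduction

A causal system can be modelled at several resolutions. Passing from a fine model to a coarse one involves two operations: grouping variables and merging their values. A record of daily doses, for instance, may first be grouped into one treatment variable and then reduced to "low" or "high".

Graphical abstractions, such as Cluster DAGs (Anand et al., 2023), describe the first operation. Functional abstractions, such as $\alpha$-abstractions (Rischel, 2020), describe both. Schooltink and Zennaro (2025) connected the two views. Their main theorem states that, under faithfulness, the graph of an interventionally consistent $\alpha$-abstraction with *bijective* range maps is the PCDAG of the base model. Bijective maps merge no values, so the second operation is not covered. The authors suggest that the PCDAG also describes surjective abstractions, with some edges possibly becoming superfluous.

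We show that this suggestion fails in general, and we determine exactly when it holds. Let $L$ be the set of clusters whose values may be merged. Discarded information can circulate within certain sets of clusters, which we call *leaky*. Our main result (Thm. 2) is that the PCDAG supports all consistent abstractions if and only if each leaky set has an *apex*: a member that is confounded with every other member and is a child of every parent of the set. The bijective theorem corresponds to $L=\emptyset$, where no set is leaky. We also construct a completion of the PCDAG that is valid with no condition at all (Thm. 1), and we characterize when a consistent abstract model exists (Thm. 3). Our positive results do not assume faithfulness.

**Related Work.** Later work on embeddings (Schooltink and Zennaro, 2026) and on constructivity (Fan and Zhang, 2026) leaves the conditions of the alignment theorem in place. Merging of values is understood in several other settings. Without confounding, consistency can be checked one mechanism at a time (Englberger and Dhami, 2025). Linear abstractions are treated by Massidda et al. (2024). When consistency holds for each value of the exogenous variables (Beckers and Halpern, 2019; Xia and Bareinboim, 2024), the abstract mechanisms can be read off the base ones. Xia and Bareinboim (2025) enlarge the Cluster DAG when merged values have *different* effects, translating hard interventions into soft ones. In our setting merged values have identical interventional distributions, and new edges arise nonetheless.

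We use the factors of Tian and Pearl (2002), the inequalities of Kang and Tian (2006), and the gluing of marginals (Vorob'ev, 1962). Our counterexamples mask bits with shared noise, as do Shpitser and Pearl (2006) and Evans (2021). Their analysis adapts ideas from Bell nonlocality: the box of Popescu and Rohrlich (1994) and its instrumental version (Van Himbeeck et al., 2019), Hardy's (1993) argument from impossible events, the use of outcomes as settings (Fritz, 2012), and the copying of latent sources (Wolfe et al., 2019).

## 2. Preliminaries

We recall causal models, then graphical abstractions, and then functional abstractions.

**Notation.** Graphs have arrows and bidirected edges, and no directed cycles. We write $\mathrm{pa}(i)$ for the parents of $i$, and set $\mathrm{pa}(S)=\bigcup_{i\in S}\mathrm{pa}(i)$, which may intersect $S$. The set $\mathrm{nb}(i)$ consists of $i$ and all $j$ with $i\leftrightarrow j$. Bits are added modulo 2.

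### 2.1 Causality

A structural causal model (SCM) has finitely many endogenous variables $V_i=f_i(V_{\mathrm{pa}(i)},U)$, where $U$ is a finite tuple of independent exogenous variables. Each mechanism reads some of the exogenous variables, and an exogenous variable may be read by any number of mechanisms. The graph has an edge $i\leftrightarrow j$ when $f_i$ and $f_j$ read a common one.

A *model on* a graph $H$ is an SCM whose graph is a subgraph of $H$. A model is *faithful* if its conditional independences are exactly the d-separations of its graph. Two models are *equivalent* if they have the same distribution under every hard intervention, including the empty one. Interventional consistency cannot distinguish equivalent models, so statements about the abstract graph are made up to equivalence.

Consider a model with variable set $C$ and finite ranges. For an assignment $v$ to all its variables, the *response* of $i$ is the random variable $o_i=o_i(v)=f_i(v_{\mathrm{pa}(i)},U)$. For $S\subseteq C$ put
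$$Q[S](v)=P(o_i(v)=v_i\text{ for all }i\in S)=P(V_S=v_S\mid do(v_{C\setminus S})).$$
Two models are equivalent exactly when these factors agree.

### 2.2 Graphical Abstraction

Let $C$ index disjoint clusters of variables of a base model $\mathcal M$. A directed path is *mediated* if none of its inner vertices belongs to a cluster.

**Definition 1 (PCDAG; Schooltink and Zennaro, 2025).** The PCDAG $G$ has vertex set $C$. For $i\ne j$, it has $i\to j$ if a mediated path leads from cluster $i$ to cluster $j$. It has $i\leftrightarrow j$ if mediated paths lead into both clusters from one variable that is exogenous or unclustered. The graph $G$ is required to be acyclic.

Substituting the mechanisms of unclustered variables, and those within each cluster, gives a model on $G$ whose variables are the clusters. It has the same distributions as $\mathcal M$ under all interventions on clusters (Schooltink and Zennaro, 2025, theorem on the $\mathcal L_2$-consistency of PCDAGs). We identify $\mathcal M$ with this model. Conversely, any model on $G$ becomes a base model with PCDAG $G$ if we take singleton clusters and add unused arguments to its mechanisms. Graphical notions refer to $G$ unless we say otherwise.

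### 2.3 Functional Abstraction

**Definition 2 (Consistent $\alpha$-abstraction).** An $\alpha$-abstraction $\mathcal M\to\mathcal M'$ consists of an SCM $\mathcal M'$ with variable set $C$ and, for each $i$, a measurable surjection $\alpha_i$ from the range of cluster $i$ onto the range of variable $i$ of $\mathcal M'$. It is *$\mathcal L_2$-consistent* if the factors $Q'$ of $\mathcal M'$ satisfy
$$Q'[S](v)=P_{\mathcal M}\big(\alpha(V_S)=v_S\mid do(u_{C\setminus S})\big)\tag{1}$$
for all $S$, all $v$, and all $u$ with $\alpha(u)=v$. For $L\subseteq C$, an *$L$-abstraction* is an $\mathcal L_2$-consistent abstraction in which $\alpha_i$ is bijective for every $i\notin L$.

Abstract ranges are finite throughout, as in Rischel (2020). Base ranges are arbitrary. The *abstraction error* is the supremum, over interventions, of the total variation distance between the distributions on the two sides of (1).

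## 3. Consistency under Surjective Range Maps

We begin with an abstraction that the PCDAG does not describe.

**Example 1.** Let $G$ be the instrumental graph $Z\to X\to Y$, $X\leftrightarrow Y$. Let $Z$ be uniform on $\{0,1,2\}$ and let $U_1,U_2$ be fair bits. The treatment is a pair of bits $X=(A,B)$, and
$$X=\begin{cases}(U_1,\;U_2+ZU_1)&Z\le 1,\\ (0,0)&Z=2,\end{cases}\qquad Y=B+U_2 .$$
The abstraction discards $B$. In $\mathcal M'$ the variable $Z$ is as before, $U$ is a fair bit, and
$$A=U\cdot\mathbf 1[Z\le1],\qquad Y=U+A+ZA \pmod 2.$$
In both models, $z\le1$ makes $A$ fair and $Y=zA$, while $z=2$ makes $A=0$ and $Y$ fair. In both, any intervention on the treatment makes $Y$ fair and independent of $Z$. So the abstraction is $\mathcal L_2$-consistent. Both models are faithful, since any two variables are dependent, marginally and given the third.

Now take any abstract model without the arrow $Z\to Y$, with potential outcomes $A_z$ and $Y_a$. The events $Y_{A_0}=0$ and $Y_{A_1}=A_1$ together imply $Y_0=0$. Indeed, $Y_0=1$ would force $A_0=A_1=1$, and then both $Y_1=0$ and $Y_1=1$. This gives a bound of the type studied by Balke and Pearl (1997):
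$$P(Y=1\mid do(A=0))\le P(Y\ne0\mid do(Z=0))+P(Y\ne A\mid do(Z=1)).$$
In $\mathcal M'$ the left side is $1/2$ and the right side is $0$. Hence every consistent abstract model has the arrow $Z\to Y$, and every model on $G$ has abstraction error at least $1/6$.

The discarded bit $B$ carries a message from $Z$ to $Y$, encrypted with the confounder $U_2$. An intervention on $X$ destroys the message whatever value it gives to $B$, so consistency is preserved. The next definition locates the sets in which this can happen.

**Definition 3 (Leaky Set, Apex).** An arrow is *lossy* if its tail lies in $L$.

1. A set $S\subseteq C$ is *linked* if each of its vertices can be reached from each other one within $S$, moving along bidirected edges and forwards along lossy arrows.
2. The *blocks* of a set are its maximal linked subsets. They partition the set.
3. A set is *leaky* if it is linked and contains both ends of a lossy arrow.
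4. An *apex* of $S$ is a vertex $t\in S$ with $S\subseteq\mathrm{nb}(t)$ and $\mathrm{pa}(S)\subseteq\mathrm{pa}(t)$.

In Example 1 the set $\{X,Y\}$ is leaky and has no apex. Several constraints of $G$ do survive in general.

**Lemma 1 (Constraints Preserved by Abstraction).** For an $L$-abstraction and $S\subseteq C$:

- (a) $Q'[S](v)$ depends only on $v_{S\cup\mathrm{pa}(S)}$.
- (b) If $i\in S$ has no child in $S$, then $\sum_{v_i}Q'[S](v)=Q'[S\setminus\{i\}](v)$.
- (c) $Q'[S]$ is the product of $Q'[B]$ over the blocks $B$ of $S$.
- (d) If $S$ contains no lossy arrow and $\alpha(u)=v$, then $Q'[S](v)=P\big(\alpha_i(f_i(u_{\mathrm{pa}(i)},U))=v_i\text{ for all }i\in S\big)$.

*[Proof in App. A.1.]*

## 4. Extending Graphical Abstractions: Completed PCDAGs

An apex has access to everything that determines the responses of its set, so it can reproduce the effect of the discarded information. We therefore supply apexes where they are missing.

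**Definition 4 (Completed PCDAG).** Fix a topological order of $G$. To *process* a set $S$, do the following for each leaky block $B$ of $S$:

1. Let $t$ be an apex of $B$ if there is one, and the last vertex of $B$ otherwise.
2. Add $p\to t$ for all $p\in\mathrm{pa}(B)$, and $i\leftrightarrow t$ for all $i\in B\setminus\{t\}$.
3. Process $B\setminus\{t\}$.

Blocks, parents and apexes are always taken in the original graph $G$. The graph $G^+$ is the result of processing $C$.

New arrows respect the order, so $G^+$ is acyclic. Each vertex is chosen as $t$ at most once, and blocks are strongly connected components, so $G^+$ is computed in polynomial time.

**Theorem 1 ($\alpha$-Abstraction $\Rightarrow$ Completed PCDAG).** For every $L$-abstraction $\mathcal M\to\mathcal M'$ with PCDAG $G$, the model $\mathcal M'$ is equivalent to a model on $G^+$. *[Proof in App. A.2.]*

The completion can be much denser than $G$, and this cannot be avoided.

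**Proposition 1 (Every Added Edge Can Be Necessary).** Let $G$ have vertices $1,\dots,n$ and edges $i\to i+1$ and $i\leftrightarrow i+1$, and let $L=C$. For all $i<j$ there is an $L$-abstraction with PCDAG $G$ such that every model equivalent to $\mathcal M'$ has both $i\to j$ and $i\leftrightarrow j$. *[Proof in App. A.4.]*

Here $G$ has $2(n-1)$ edges, and the only graph that supports all its abstractions is $G^+$, which has $n(n-1)$.

## 5. Re-Aligning Graphical and Functional Abstraction

We now characterize the cases in which the PCDAG itself suffices.

**Theorem 2 ($\alpha$-Abstraction $\Rightarrow$ PCDAG, without Bijectivity).** For a graph $G$ on $C$ and a set $L\subseteq C$, the following are equivalent.

- (i) For every $L$-abstraction $\mathcal M\to\mathcal M'$ with PCDAG $G$, the model $\mathcal M'$ is equivalent to a model on $G$.
- (ii) Every leaky set has an apex.
- (iii) $G^+=G$.

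If they fail, there is a counterexample to (i) with singleton clusters, a faithful base model, at most four values per base variable, and binary abstract variables. For this base model and these range maps, the abstraction errors of all models on $G$ are bounded away from zero. *[Proof in App. A.5.]*

Condition (iii) gives a polynomial-time test. The conditions hold for arbitrary surjective maps when $G$ has no semi-directed cycle, that is, when $G$ is a chain graph. They also hold for some graphs with such cycles, for example $X\to Y$, $X\leftrightarrow Y$. They fail for the instrumental graph when $X\in L$. For the front-door graph $X\to W\to Y$, $X\leftrightarrow Y$, they fail exactly when both $X$ and $W$ lie in $L$.

To obtain uniqueness of the graph, we must also exclude edges that have no effect. Call $i\to j$ *visible* in $\mathcal M'$ if $Q'[\{j\}]$ depends on $v_i$. Call $i\leftrightarrow j$ visible if $Q'[\{i,j\}]\ne Q'[\{i\}]\,Q'[\{j\}]$.

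**Corollary 1 (Uniqueness of the Abstract Graph).** Every visible edge of $\mathcal M'$ belongs to $G$. If every leaky set has an apex and every edge of $G$ is visible in $\mathcal M'$, then $G$ is the least graph, under inclusion, of a model equivalent to $\mathcal M'$. *[Proof in App. A.6.]*

For $L=\emptyset$ the apex condition is vacuous, and the same edges are visible at both levels. This recovers the theorem of Schooltink and Zennaro (2025) for finite ranges, with faithfulness understood, as in their proof, to mean that edges can be read off the interventional distributions.

## 6. Relation to the Existence of Abstract Models

So far $\mathcal M'$ has been given. When designing an abstraction, one starts instead from $\mathcal M$ and the range maps. Call the maps *invariant* if the right side of (1) does not depend on the choice of the preimage $u$. In that case (1) defines numbers $Q'[S](v)$.

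**Theorem 3 (Existence of a Consistent Model).** An $\mathcal L_2$-consistent model $\mathcal M'$ exists if and only if the range maps are invariant and
$$\sum_{S\subseteq T\subseteq C}(-1)^{|T\setminus S|}\,Q'[T](v)\ge0\quad\text{for all }S\text{ and }v.\tag{2}$$
Invariance alone suffices, for all base models with PCDAG $G$ and all maps that are bijective outside $L$, if and only if there is no leaky set. *[Proof in App. A.7.]*

The necessity of the inequalities (2) is due to Kang and Tian (2006).

## 7. Conclusion

We have characterized when the alignment between $\alpha$-abstractions and PCDAGs survives the merging of values, and we have given a graph that is valid in every case. For abstraction learning, a search restricted to models on $G^+$ loses no consistent abstraction up to equivalence. A search restricted to $G$ has this guarantee exactly when every leaky set has an apex.

Our criterion concerns all base models with a given PCDAG, and knowledge of the structure inside the clusters may allow a finer one. We have not determined all minimal graphs that can replace $G^+$ in Thm. 1, and we have not treated continuous abstract ranges.

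## Appendix A. Proofs

In all constructions, distinct exogenous bits are independent, and vertices that are not mentioned are constantly $0$.

### A.1 Proof of Lemma 1

Fix $v$ and a preimage $u$. Define $W_i$, for $i\in S$, in topological order: evaluate $f_i$ with each parent $p$ set to $W_p$ if $p\in S\cap L$, and to $u_p$ otherwise.

Compare $W$ with the solution $V$ under $do(u_{C\setminus S})$. We have $W_i=V_i$ as long as all earlier vertices $p\in S$ have abstract value $v_p$, because for $p\notin L$ the only preimage of $v_p$ is $u_p$. So the events $\alpha(W_S)=v_S$ and $\alpha(V_S)=v_S$ coincide, and
$$Q'[S](v)=P(\alpha(W_S)=v_S)\quad\text{for every preimage }u.\tag{3}$$
This gives (a) and (d).

For (b), sum (1) over $v_i$. Since $i$ has no child in $S$, an additional intervention on $i$ does not change $V_{S\setminus\{i\}}$.

For (c), note that distinct blocks of $S$ are not joined by bidirected edges, and that the lossy arrows between blocks form no cycle. Choose a block $B$ that sends no lossy arrow into $S\setminus B$. Then $W_{S\setminus B}$ is given by the recursion for the set $S\setminus B$, and it depends only on the exogenous parents of that set. Condition on these variables, which are independent of the exogenous parents of $B$.

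Now $W_B$ is given by the recursion for $B$, with $u_p$ replaced by $W_p$ for $p\in(S\setminus B)\cap L$. On the event $\alpha(W_{S\setminus B})=v_{S\setminus B}$, this replacement yields another preimage of $v$. By (3), the conditional probability of $\alpha(W_B)=v_B$ is then $Q'[B](v)$. Thus $Q'[S]=Q'[S\setminus B]\,Q'[B]$, and (c) follows by induction. ∎

### A.2 Proof of Theorem 1

A *realization* of $S$ is a family of mechanisms $g_i$, $i\in S$, on the abstract ranges, with independent exogenous variables, such that:

- the mechanisms use only edges of $G^+$;
- their endogenous arguments lie in $\mathrm{pa}(S)$;
- $P(g_i(v)=v_i\text{ for all }i\in T)=Q'[T](v)$ for all $T\subseteq S$ and all $v$.

A realization of $C$ proves the theorem. By induction on size, we realize every processed set and every block of a processed set.

*A set with several blocks.* Combine independent realizations of the blocks $B$ of $S$. For $T\subseteq S$, each block of $T$ lies in a block of $S$. Lemma 1(c) therefore gives $Q'[T]=\prod_BQ'[T\cap B]$, as required.

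*A block that is not leaky.* Choose a right inverse $\sigma_i$ of each $\alpha_i$, and let $g_i(v)=\alpha_i(f_i(\sigma(v)_{\mathrm{pa}(i)},U))$. Lemma 1(d) applies to every subset of the block.

*A leaky block $B$.* Let $t$ be the vertex chosen in Def. 4. It has no child in $B$: either it is the last vertex, or $\mathrm{pa}(B)\subseteq\mathrm{pa}(t)$ and $t\notin\mathrm{pa}(t)$. Take a realization of $B\setminus\{t\}$. Put $K=B\cap\mathrm{pa}(B)$ and $R=B\setminus K$, so that $t\in R$. For each assignment $a$ to $\mathrm{pa}(B)$, define the random vector
$$Z_a=\Big(\big(\mathbf 1[g_i(a)=a_i]\big)_{i\in K},\ \big(g_i(a)\big)_{i\in R\setminus\{t\}}\Big).$$
For $z\in\{0,1\}^K$ with support $K_z$, and for an assignment $v_R$, define
$$\pi_a(z,v_R)=\sum_{K_z\subseteq T\subseteq K}(-1)^{|T\setminus K_z|}\,Q'[T\cup R](v),$$
where $v$ extends $a$ and $v_R$. By Lemma 1(a), the choice of extension does not matter. By inclusion–exclusion, this is the probability in $\mathcal M'$ that $o_i(v)=v_i$ holds for all $i\in K_z\cup R$ and for no $i\in K\setminus K_z$. Hence $\pi_a\ge0$.

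For $T\subseteq K$, summing $\pi_a(z,v_R)$ over all $z$ with $K_z\supseteq T$ gives $Q'[T\cup R](v)$. Vertices of $R$ have no child in $B$, so Lemma 1(b) lets us sum out any of them. Thus, for every $T\subseteq B$,
$$\pi_a\big(\text{coordinate }i\text{ is }1\text{ for }i\in T\cap K,\text{ and is }v_i\text{ for }i\in T\cap R\big)=Q'[T](v).\tag{4}$$
Taking $T=\emptyset$ shows that $\pi_a$ is a probability distribution. The equations (4) with $t\notin T$ determine its marginal on the coordinates other than $t$. The law of $Z_a$ satisfies the same equations, so it equals that marginal.

Let $g_t$ read $a=v_{\mathrm{pa}(B)}$, all exogenous variables of the realization of $B\setminus\{t\}$, and fresh private noise. It computes $Z_a$ and draws its output from the conditional law, under $\pi_a$, of coordinate $t$ given that the other coordinates equal $Z_a$. Then $(Z_a,g_t(a))$ has law $\pi_a$. All edges used by $g_t$ belong to $G^+$, so by (4) we have a realization of $B$. ∎

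### A.3 A Parity Constraint

In a binary model, the factors $Q[\,\cdot\,](v)$ determine the joint law of the responses $(o_i(v))_i$ by inclusion–exclusion. So *equivalent binary models have the same law of responses at every $v$.* We use this throughout.

A *signal* is either an *input* $v_p$ or a *label* $o_p$. In a given graph, the input $v_p$ is *received* by the children of $p$, and the label $o_p$ is received by the members of $\mathrm{nb}(p)$.

**Lemma 2 (Parity Constraint).** In a binary model, let $x=(x_1,\dots,x_k)$ be distinct signals, and fix all inputs that are not among them. Suppose that, for each value of the remaining inputs, the labels in $x$ are independent fair bits. Let $I$ be a set of vertices none of which receives all the signals in the graph of the model, and let $\Phi=\sum_{i\in I}o_i$. If, for some $x^*$, we have $\Phi=0$ almost surely whenever $x\ne x^*$, then $\Phi=0$ almost surely also when $x=x^*$.

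*Proof.* Draw the inputs in $x$ as independent fair bits, and let $\omega$ consist of these bits and the exogenous variables. Redefine each label in $x$ as the response obtained when those inputs take their values in $x^*$. This does not change the event $x=x^*$.

The *sources* of an input are the input itself. The sources of a label $o_p$ are the exogenous parents of $p$. Each signal is now a function of its sources. If $i$ does not receive a signal, then $o_i$ does not depend on its sources.

Let $\omega'$ be an independent copy of $\omega$. For $D\subseteq\{1,\dots,k\}$, let $\omega_D$ take the sources of the signals indexed by $D$ from $\omega'$, and everything else from $\omega$. Each $\omega_D$ has the law of $\omega$. If $i$ does not receive $x_m$, then $o_i(\omega_D)$ is unchanged when $m$ is added to $D$. Terms therefore cancel in pairs, and $\sum_D\Phi(\omega_D)=0$.

The event that $x_m(\omega')\ne x_m^*$ for all $m$ has probability $2^{-k}$. On this event $x(\omega_D)\neq x^*$ for every $D\ne\emptyset$, so these terms vanish almost surely, and hence $\Phi(\omega)=0$. The event is independent of $\omega$, so $\Phi(\omega)=0$ almost surely. ∎

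### A.4 Proof of Proposition 1

Vertex $i$ copies a fair bit $a_i$ that it shares with $i+1$. For $i<m<j$, let $a_m$ be a private fair bit, and let $r_m$ be a fair bit shared by $m$ and $m+1$. Vertex $m$ has value $(a_m,q_m,h_m)$, where
$$q_m=q_{m-1}a_m,\qquad h_m=h_{m-1}+a_m+r_{m-1}+r_m .$$
Here $q_{m-1}$ and $h_{m-1}$ are read from the parent, with the conventions $q_i=a_iV_i$ and $h_i=r_i=0$. Vertex $j$ has value $q_{j-1}+h_{j-1}+r_{j-1}$. The abstraction keeps the first coordinate of each triple.

In $\mathcal M'$, the vertices $m=i,\dots,j-1$ copy the bits $a_m$, and $j$ has response
$$o_j=a_{i+1}+\dots+a_{j-1}+a_i\,v_i\cdots v_{j-1}.$$
If no vertex strictly between $i$ and $j$ is intervened on, the two models give the same abstract values. Otherwise let $m$ be the last such vertex. The mechanism of $j$ then returns a fair bit independent of the other abstract values, because of the summand $r_m$ in $\mathcal M$ and the summand $a_m$ in $\mathcal M'$. So the abstraction is consistent.

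In every model equivalent to $\mathcal M'$, we have $o_{i+1}+\dots+o_j=o_i\,v_i\cdots v_{j-1}$. By Lemma 2, some vertex in $\{i+1,\dots,j\}$ receives all of $o_i,v_i,\dots,v_{j-1}$. No vertex is its own parent, so this vertex is $j$. Hence the model has $i\to j$ and $i\leftrightarrow j$. ∎

### A.5 Proof of Theorem 2

Condition (ii) implies (iii) by Def. 4, and (iii) implies (i) by Thm. 1. It remains to refute (i), given a leaky set $S$ with no apex. Fix a topological order of $G$. In every abstract model constructed below, all arrows respect this order.

#### Case 1: $S$ is not connected by its bidirected edges

Some lossy arrow in $S$ joins two different bidirected components of $S$. Together with a shortest return route in $S$, it forms a cycle of distinct vertices $z_1,\dots,z_n$. Each step from $z_m$ to $z_{m+1}$, with indices modulo $n$, is a bidirected edge or a lossy arrow. At least one step is bidirected, because $G$ is acyclic.

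We define the *cycle model*. Each vertex $z_m$ has a fair bit $r_m$ and passes a message $h_m$ to $z_{m+1}$.

- If step $m$ is bidirected, then $r_m$ is shared with $z_{m+1}$, the message is $h_m=r_m$, and $z_m$ has value $h_{m-1}+r_m$.
- If step $m$ is an arrow, then $r_m$ is private and $z_m$ has value $(r_m,\,h_{m-1}+r_m)$. The message $h_m$ is the second coordinate of the actual value of $z_m$, and $\alpha$ discards this coordinate.

Suppose that some cycle vertex is intervened on, and list the cycle starting from it. The abstract value of each non-intervened $z_m$ is $r_m$ plus a function of bits $r_l$ that come earlier in the list. These values are therefore independent fair bits, whatever the intervention.

If no cycle vertex is intervened on, start the list from the first vertex of a bidirected step. The other $n-1$ abstract values are independent and fair for the same reason. The sum of all $n$ values is $\sum_m(h_{m-1}+h_m)=0$.

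A consistent $\mathcal M'$ is thus obtained by letting the cycle vertices copy the coordinates of one exogenous vector, uniform among those of even parity. In a model on $G$, however, the responses of different bidirected components of $S$ are independent. The cycle meets at least two components. Its responses within each one would have to be uniform, so they would be jointly uniform. This contradicts the even parity.

#### A construction with one discarded bit

The remaining cases use base models on $G$ of the following form. A vertex $w\in L$ has a two-bit response $(o_w,k)$, and $\alpha_w$ keeps the first bit. All other variables are binary, with identity range maps. The second bit of the value of $w$ is read only by one child $b$, and we denote this argument by $\kappa$.

There is a set $J$ with $b\in J$ and $w\notin J$. Vertices outside $J\cup\{w\}$ are constant, except for at most two that copy fair exogenous bits. We write $\lambda$ for these labels. The bit $o_w$ is exogenous, nonconstant and independent of $\lambda$. Put $\chi=(-1)^{\sum_{i\in J}o_i}$.

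**Lemma 3 (Discarding One Bit).** Suppose that, for every $v$ and given $(\lambda,o_w)$, the law of $(o_i)_{i\in J}$ is invariant under flipping any two coordinates, both when $\kappa=k$ and when $\kappa$ is constant. Define
$$\mu_==E[\chi\mid\lambda,\,o_w=v_w]\ \text{ with }\kappa=k,\qquad \mu_{do}=E[\chi\mid\lambda]\ \text{ with }\kappa\text{ constant}.$$
Suppose that $\mu_{do}$ is the same for both constants, and that
$$\mu_{\ne}=\frac{\mu_{do}-P(o_w=v_w)\,\mu_=}{P(o_w\ne v_w)}$$
always lies in $[-1,1]$. Then there is a consistent binary $\mathcal M'$, with the same law of $(\lambda,o_w)$, in which $E[\chi\mid\lambda,o_w]$ equals $\mu_=$ if $o_w=v_w$ and $\mu_{\ne}$ otherwise.

*Proof.* Keep the mechanisms outside $J$, dropping $k$. Let $t$ be the last vertex of $J$, and let the other vertices of $J$ copy fresh fair bits. The vertex $t$ reads all exogenous bits and the values of $\mathrm{pa}(J\cup\{w\})$, a set that precedes $t$. Using private noise, it gives $\chi$ the prescribed conditional mean, independently of the fresh bits.

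A law on $\{0,1\}^J$ that is invariant under double flips is determined by the mean of $\chi$. So, on the event $o_w=v_w$, the responses of $\mathcal M'$ have the same law as the base responses with $\kappa=k$. After averaging over $o_w$, the responses other than $o_w$ have the same law as the base responses with constant $\kappa$.

For a set $T$, the right side of (1) is the base probability that $o_i=v_i$ for all $i\in T$. It is computed with $\kappa=k$ if $w\in T$, and with constant $\kappa$ otherwise. Hence (1) holds. ∎

From now on $S$ is connected by its bidirected edges. Choose $w\in S\cap L$ with a child in $S$.

#### Case 2: no child of $w$ in $S$ belongs to $\mathrm{nb}(w)$

Take a shortest bidirected path $w=p_0,p_1,\dots,p_\ell=b$ in $S$ from $w$ to the set of its children. Then $\ell\ge2$, the path has no bidirected chord, and no inner vertex is a child of $w$. Put $J=\{p_1,\dots,p_\ell\}$ and $c=2^{2-\ell}$.

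The vertices $w$ and $p_1$ share a fair bit $k$ and the bit $o_w$, where $P(o_w=1)=1/(1+c)$. For $1\le i<\ell$, the vertices $p_i$ and $p_{i+1}$ share fair bits $r_i^0,r_i^1$. Let $s_1=o_w$ and $s_\ell=v_w$, and for $1<i<\ell$ let $s_i$ be a private fair bit of $p_i$. The responses are
$$o_{p_1}=r_1^{s_1}+s_1k,\qquad o_{p_i}=r_{i-1}^{s_i}+r_i^{s_i}\quad(1<i<\ell),\qquad o_b=r_{\ell-1}^{s_\ell}+s_\ell\kappa .$$
Flipping both $r_i^0$ and $r_i^1$ flips exactly two consecutive responses, which gives the invariance required by Lemma 3.

If all the $s_i$ agree, the responses in $J$ sum to $v_w(k+\kappa)$. Otherwise their sum is fair. Given $o_w=v_w$, the $s_i$ agree with probability $c$. Hence:

| | $\mu_=$ | $\mu_{do}$ | $\mu_{\ne}$ |
|---|---|---|---|
| $v_w=0$ | $c$ | $c\,P(o_w=0)$ | $0$ |
| $v_w=1$ | $c$ | $0$ | $-1$ |

Lemma 3 provides $\mathcal M'$. Suppose that an equivalent model on $G$ exists, and fix all its inputs other than $v_w$. Among the responses on the path, only $o_b$ can depend on $v_w$. Let $\xi$ be the value of $\chi$ at $v_w=1$, and let $\beta=(-1)^{o_b(0)+o_b(1)}$. Then $\xi\beta$ is the value of $\chi$ at $v_w=0$. The table gives
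$$\xi=-1\text{ a.s. on }\{o_w=0\},\qquad E[\xi\mid o_w=1]=c,$$
$$E[\xi\beta\mid o_w=0]=c,\qquad E[\xi\beta\mid o_w=1]=0 .$$
Since $b\notin\mathrm{nb}(w)$, the variable $\beta$ is independent of $o_w$. It follows that $E\beta=-c$.

We claim that $\beta$ is independent of $(o_w,\xi)$. If $\ell=2$, then $c=1$ and $\beta$ is almost surely constant. If $\ell\ge3$, obtain $U'$ from the exogenous vector $U$ by redrawing the exogenous parents of $w$ independently, conditioned on $o_w=0$. Then $\xi(U')=-1$ almost surely. Within $J$, only the response of $p_1$ can have changed, so
$$\xi(U)=-(-1)^{o_{p_1}(U)+o_{p_1}(U')}\quad\text{almost surely}.$$
Thus $(o_w,\xi)$ is almost surely a function of the fresh draw and the exogenous parents of $w$ and $p_1$. None of these is read by $b$, which proves the claim.

Consequently $E[\xi\beta\mid o_w=1]=-c^2\ne0$, a contradiction.

#### The remaining configurations

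We may now assume that some vertex of $S$ is both a child of $w$ and a member of $\mathrm{nb}(w)$. For $i\in S$, consider the set of signals
$$\mathcal I(i)=\{v_p:p\in\mathrm{pa}(i)\}\cup\{o_p:p\in\mathrm{nb}(i)\cap S\}.$$
Among the children of $w$ in $S\cap\mathrm{nb}(w)$, choose $b$ with $\mathcal I(b)$ maximal under inclusion.

There is a vertex $j\in S$ with $j\leftrightarrow b$ and $\mathcal I(j)\not\subseteq\mathcal I(b)$. Otherwise $\mathrm{nb}(b)\cap S$ would be closed under bidirected adjacency in $S$, so it would equal $S$, and $b$ would be an apex. Take $j=w$ if this is possible, and choose a signal $y\in\mathcal I(j)\setminus\mathcal I(b)$.

Thus $b$ does not receive $y$, and in particular $y\notin\{v_w,o_w\}$. If $j\ne w$, then $\mathcal I(w)\subseteq\mathcal I(b)$, so $w$ does not receive $y$ either.

In the three constructions below, $J=\{b,j\}\setminus\{w\}$ and $o_w$ is fair, so that $\mu_{\ne}=2\mu_{do}-\mu_=$. We put $\Phi=\sum_{i\in J\cup\{w\}}o_i$. The vertices $b$ and $j$ share fair bits $r$ and $s$. Unless stated otherwise, $k$ is a fair bit shared by $w$ and $b$.

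A mechanism that uses a label $o_p$ reads the exogenous bit that $p$ copies. This is allowed in $G$ because the vertex receives that label. Apart from $o_w$, the labels used belong to vertices outside $\{w,b,j\}$. When $|J|=2$, flipping $r$ gives the invariance required by Lemma 3.

#### Case 3: $j\in\mathrm{nb}(w)$ and $j$ is not a child of $w$

If $j=w$, set $k=r+o_w(1+y)$ and $o_b=r+\kappa$. If $j\ne w$, set
$$o_j=r+o_w(1+y),\qquad o_b=r+k+\kappa .$$
In both cases $\mu_==(-1)^{v_w(1+y)}$, $\mu_{do}=0$ and $\mu_{\ne}=-\mu_=$. The model $\mathcal M'$ of Lemma 3 therefore satisfies $\Phi=v_wy$.

In a model on $G$, neither $w$ nor $j$ receives $v_w$, and $b$ does not receive $y$. Lemma 2, applied to $(v_w,y)$, excludes an equivalent model on $G$.

In Cases 4 and 5 we have $j\neq w$, and we specify $o_b$ only for $v_w=0$. For $v_w=1$, let $o_b$ be a private fair bit. Then $(o_b,o_j)$ is uniform and all three means vanish.

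#### Case 4: $j\in\mathrm{nb}(w)$ and $j$ is a child of $w$

By the maximality of $\mathcal I(b)$, there is a signal $x\in\mathcal I(b)\setminus\mathcal I(j)$. It is neither $v_w$ nor $o_w$, since $j$ receives both. The vertices $w,b,j$ are pairwise joined by bidirected edges, so all three may read $o_w$. With a private fair bit $s'$ of $b$, set
$$o_j=r+o_w\,y\,s,\qquad o_b=\begin{cases}r+k+\kappa&o_w=0,\\ r+s+(1+x)s'&o_w=1.\end{cases}$$
If $o_w=0$, then $o_b+o_j=k+\kappa$. If $o_w=1$, then $o_b+o_j=(1+y)s+(1+x)s'$, which is $0$ for $x=y=1$ and fair otherwise. So at $v_w=0$, as real numbers,
$$\mu_==1,\qquad\mu_{do}=xy/2,\qquad\mu_{\ne}=xy-1.$$
In $\mathcal M'$ at $v_w=0$, we get $\Phi=0$ unless $(x,y)=(1,1)$, and in that case $\Phi=1$ with probability $1/4$.

In a model on $G$, the vertex $j$ does not receive $x$, and neither $w$ nor $b$ receives $y$. Lemma 2, applied to $(x,y)$, excludes an equivalent model on $G$.

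#### Case 5: $j\notin\mathrm{nb}(w)$

Set
$$o_j=r+ys,\qquad o_b=\begin{cases}r+k+\kappa&o_w=0,\\ r+s+1&o_w=1.\end{cases}$$
If $o_w=0$, then $o_b+o_j=ys+k+\kappa$. If $o_w=1$, then $o_b+o_j=(1+y)s+1$. So at $v_w=0$, as real numbers,
$$\mu_==1-y,\qquad\mu_{do}=-y/2,\qquad\mu_{\ne}=-1.$$
In $\mathcal M'$ at $v_w=0$, we get $\Phi=0$ unless $(o_w,y)=(0,1)$, and in that case $\Phi$ is fair.

In a model on $G$, the vertex $j$ does not receive $o_w$, and neither $w$ nor $b$ receives $y$. Lemma 2, applied to $(o_w,y)$, excludes an equivalent model on $G$.

The five cases are exhaustive, so (i) implies (ii).

#### Faithfulness and positive error

We use two published results.

- Every DAG admits a faithful distribution on binary variables (Meek, 1995). Replacing each bidirected edge by a binary latent parent, we obtain a faithful binary model $\mathcal N$ with graph $G$.
- In a fixed network of independent classical sources with finite inputs and outputs, the attainable conditional distributions of the outputs form a closed set (Rosset et al., 2018). Take one source for each bidirected clique of $G$, and the values of the parents as inputs. It follows that the factor families of binary models on $G$ form a compact set $\mathcal K$.

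Let $\mathcal M_0\to\mathcal M_0'$ be one of the counterexamples above, so that $Q_0'\notin\mathcal K$. Define $\mathcal M_\varepsilon$ by letting each vertex of $\mathcal M_0$ switch, independently with probability $\varepsilon$, to its mechanism in an independent copy of $\mathcal N$. A switched vertex reads the abstract values of its parents and sets its discarded bit, if it has one, to $0$. The graph of $\mathcal M_\varepsilon$ is $G$. Define $\mathcal M'_\varepsilon$ from $\mathcal M'_0$ in the same way. It is acyclic because all its arrows respect the fixed order.

Conditioning on the set $D$ of switched vertices shows that, for every $T\subseteq C$, both sides of (1) equal
$$\sum_{D\subseteq T}\varepsilon^{|D|}(1-\varepsilon)^{|T\setminus D|}\,Q_{\mathcal N}[D](v)\,Q_0'[T\setminus D](v).$$
So $\mathcal M_\varepsilon\to\mathcal M_\varepsilon'$ is an $L$-abstraction.

A conditional independence in $\mathcal M_\varepsilon$ is a system of polynomial equations in $\varepsilon$. If $G$ does not imply it, it fails at $\varepsilon=1$. Hence $\mathcal M_\varepsilon$ is faithful for all but finitely many $\varepsilon$. Choose such an $\varepsilon>0$ small enough that $Q'_\varepsilon\notin\mathcal K$. The distance from $Q'_\varepsilon$ to $\mathcal K$ in the maximum norm is positive, and it is a lower bound on the abstraction error of every model on $G$. ∎

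### A.6 Proof of Corollary 1

By Lemma 1(a), visible arrows belong to $G$. If $G$ has no edge $i\leftrightarrow j$, then by acyclicity the blocks of $\{i,j\}$ are singletons, and Lemma 1(c) shows that this edge is not visible.

In any model, the absence of $i\to j$ makes $Q[\{j\}]$ independent of $v_i$, and the absence of $i\leftrightarrow j$ makes $Q[\{i,j\}]$ factorize. So every model equivalent to $\mathcal M'$ has all the visible edges, and under the hypothesis its graph contains $G$. By Thm. 2, one such model is a model on $G$. ∎

### A.7 Proof of Theorem 3

If $\mathcal M'$ exists, the maps are invariant by (1). The sum in (2) is then the probability that $\{i:o_i(v)=v_i\}=S$, so it is nonnegative.

Conversely, assume invariance and (2). For each $v$, the sums in (2) define a probability distribution on subsets of $C$, under which $Q'[T](v)$ is the probability of containing $T$. The proof of Lemma 1 uses only invariance. The proof of Thm. 1 uses $\mathcal M'$ only to show that $\pi_a\ge0$, and this random subset serves the same purpose. That proof therefore constructs a consistent model.

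If there is no leaky set, the construction never uses $\pi_a$, so invariance suffices.

If there is a leaky set, take one of its lossy arrows, with tail $w$, and extend it to a cycle as in Case 1 of App. A.5. The cycle may have length two. Use the cycle model, but replace the private bit of $w$ by $0$ and let $\alpha_w$ map to a single value.

Under any intervention on the cycle, the non-intervened cycle vertices other than $w$ have independent fair abstract values, by the same argument as before. Interventions outside the cycle do not affect it. So the maps are invariant.

Without intervention, the abstract values of the cycle vertices other than $w$ sum to $0$. Under an intervention on $w$, their sum is fair. In an SCM, intervening on a variable with a single value changes nothing, so no consistent $\mathcal M'$ exists. ∎
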